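\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Os}{O^{*}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\DeclareMathOperator{\Diag}{Diag}

\title{One Potential Suffices for SGD on One-Layer WGANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Lee, Dimakis and Daskalakis showed that stochastic gradient descent-ascent on a Wasserstein GAN with a quadratic discriminator learns a one-layer generator in polynomial time. Their proof rests on a general saddle-escape theorem and on perturbation bounds for gradients and Hessians. We give a short self-contained proof that uses neither: it follows one potential function through one step of the algorithm. The proof covers the same algorithm and its last iterate, from any initialization. It also lowers the sample size from $\tilde O(d^5/\eps^2)$ to $\tilde O(d^2/\eps^2)$.
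\end{abstract}

\section{Introduction}

A generative adversarial network \citep{goodfellow} fits a generator to data by playing it against a discriminator. In the Wasserstein variant, or WGAN \citep{arjovsky}, the discriminator looks for a test function whose mean differs on real and generated samples. The game is nonconvex in the generator, so guarantees of global convergence are rare.

One such guarantee is the main theorem of \citet[Theorem~4]{lei}. The data are $\phi(A^*\bz)\in\R^d$ with $\bz$ Gaussian, and the discriminator is quadratic. The theorem says that the last iterate of noisy projected gradient descent-ascent recovers $A^*A^{*\top}$ to Frobenius error $O(\eps)$ in polynomially many steps.

Its proof has four stages. A theorem of \citet{ge} is invoked to reach an approximate second-order stationary point. Gradient and Hessian estimates, once for the mini-batch and once for the data, carry this property to the population loss. It is then converted to approximate first-order stationarity for a semidefinite problem, and finally to an error bound. All of the dynamics lies in the imported theorem, whose own proof is long. This leads us to ask:
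\begin{center}
\emph{Can global convergence be read off from a single step of the algorithm?}
\end{center}

{\bf Our contributions.} We show that it can. Theorem~\ref{thm:main} gives the guarantee of \citet{lei} with fewer samples and smaller batches. Beyond elementary inequalities, it uses only Hermite expansions and the scalar Bernstein inequality. Two observations make this possible.
\begin{enumerate}
\item The expected mini-batch loss is \emph{exactly} a sum of univariate functions of the entries of $AA^\top$. Sampling error and mini-batch bias only perturb a scalar derivative. So we need no Hessian estimates and no notions of approximate stationarity.
\item Subtracting one explicit bounded function from the loss gives a potential that decreases in expectation at \emph{every} point far from the target, including saddles. So we need no escape phases, couplings, stopping times or martingale concentration, and no separate argument that the iterates stay near the target.
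\end{enumerate}

\section{Related Work}

We know of no other proof of the theorem of \citet{lei}. We review the nearest results and the ideas that we borrow.

\subsection{Optimization viewpoint}

\citet{ge} couple noisy SGD near a saddle to SGD on a quadratic model. Their framework assumes bounded gradient noise, a Lipschitz Hessian and local strong convexity at minima. We need none of these. \citet{jin} give a simpler analysis of saddle escape, based on localization and two coupled trajectories. It treats unconstrained problems with a Lipschitz Hessian, and does not address the last iterate.

Asymptotic avoidance of saddles goes back to \citet{pemantle} and \citet{benaim}, who track a Lyapunov function built from an invariant manifold; see \citet{qiu} for recent results. For constant steps, \citet{azizian} and \citet{attali} show that invariant measures avoid unstable points as the step size vanishes.

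Each piece of our potential is a stochastic version of a Chetaev function, the classical certificate of instability \citep[Chapter~4]{khalil}. We glue the pieces by optimizing over a quadratically penalized anchor point and freezing the anchor for one step. This device comes from the Moreau envelope analysis of \citet{davis}. The passage from drift to a tail bound follows \citet{hajek}, with a power in place of an exponential.

The geometry we use is known. The matrix $S$ below, and the descent direction formed from an eigenvector of $S$ and a null vector of $A$, are standard for factorized semidefinite programs \citep{journee,boumal}. The monotonicity of the Hermite kernel and the test of $S$ against the target are from \citet{lei}. Our Lemma~\ref{lem:far} is a quantitative form of their Theorem~3.

\subsection{Statistical viewpoint}

\citet{feizi} treat linear generators, and \citet{wu} learn one-layer ReLU generators without adversarial training. \citet{lidou} study moment matching for two-layer generators. \citet{kontonis} learn partially invertible one-layer generators in total variation from $\tilde O(d^2/\eps^2)$ samples. They use a different loss and discriminator, a nested algorithm and a nonsingular target, so their result does not imply the one considered here.

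\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Diag(X)$ for the diagonal part of $X$. The generator is $\bz\mapsto\phi(A\bz)$, where $\bz\sim\Ncal(0,I_d)$, $A\in\R^{d\times d}$, and $\phi$ acts coordinatewise. The data $\bx_1,\dots,\bx_n$ are independent samples from a generator $A^*$, padded with zero columns if its latent dimension is below $d$. Their law is determined by $Z^*=A^*A^{*\top}$.

The algorithm is given the row norms of $A^*$. As in the original proof we take them to be $1$; Appendix~\ref{app:norms} treats other norms. Let $\Mcal$ be the set of $d\times d$ matrices with unit rows. For $A\in\Mcal$ with rows $a_i$, put
\[
Z=(z_{ij})=AA^\top,\qquad \Delta=\|Z-Z^*\|.
\]
The following are Assumptions 2 and 3 of \citet{lei}. Here $\sigma_k$ is the $k$-th coefficient of $\phi$ in the orthonormal Hermite basis.

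\begin{assumption}\label{as:odd}
The function $\phi-\phi(0)$ is odd, and $\sigma_1\ne0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Both $\phi$ and $\phi'$ are $1$-Lipschitz.
\end{assumption}

For a batch $\bz_1,\dots,\bz_m$ of latent vectors, let
\[
X_n=\frac1n\sum_{l=1}^n\bx_l\bx_l^\top,\qquad
Y(A)=\frac1m\sum_{l=1}^m\phi(A\bz_l)\phi(A\bz_l)^\top,\qquad
\hat g(A)=\frac12\|Y(A)-X_n\|^2.
\]
The regularized WGAN payoff is $\langle Y(A)-X_n,V\rangle-\frac12\|V\|^2$. An ascent step of size $1$ takes any $V$ to the maximizer $Y(A)-X_n$. There, the gradient of the payoff in $A$ is $\nabla\hat g(A)$. The algorithm of \citet{lei} is therefore Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Stochastic gradient descent-ascent \citep{lei}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $A_0\in\Mcal$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh batch $\bz_1,\dots,\bz_m$, and an independent $\be$ uniform on the unit sphere of $\R^{d\times d}$.
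\STATE Ascent: $V\leftarrow Y(A_t)-X_n$.
\STATE Descent: let $A_{t+1}$ be a nearest point of $\Mcal$ to $A_t-\eta(\nabla\hat g(A_t)+\be)$, i.e., normalize the rows.
\ENDFOR
\STATE Return $A_TA_T^\top$.
\end{algorithmic}
\end{algorithm}

\textbf{Constants.} Fix $\eps\in(0,1]$, $\delta\in(0,1)$ and $\eta\in(0,1]$, and set
\[
\kappa=\sigma_1^4\in(0,1],\qquad \gamma=\eps^2/d^2,\qquad p=2+\lceil\log(1/\delta)\rceil\ge3 .
\]
The letter $C$ and the constants in $O(\cdot)$ depend only on $\phi$. We write $x\lesssim y$, or $x=\Os(y)$, if $\|x\|\le C(dp/\eps)^C\,y$. This hidden factor never depends on $\eta$, $m$, $n$, $T$ or the points involved.

\textbf{Standard facts.} Let $s,s'$ be standard Gaussians with correlation $\rho$, and let $\chi,\tilde\chi$ be square integrable with Hermite coefficients $c_k,\tilde c_k$. Then $\E\chi(s)\tilde\chi(s')=\sum_kc_k\tilde c_k\rho^k$ \citep[Chapter~11]{odonnell}. If $\chi$ is locally Lipschitz and $\chi'$ has polynomial growth, integration by parts shows that $\chi'$ has coefficients $\sqrt{k+1}\,c_{k+1}$.

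Bernstein's inequality concerns an average of $n$ independent copies of a variable $\xi$ with $\E e^{|\xi|/B}\le2$. For $0<t\le B$, the average is within $t$ of $\E\xi$ except with probability $2e^{-cnt^2/B^2}$, where $c>0$ is absolute \citep[Section~2.8]{vershynin}.

\section{Warm-up: A Saddle in One Dimension}

Suppose that a scalar $y$ is pushed away from $0$ at rate $\gamma\eta$ and receives noise of size about $\eta$. The drift increases $|y|$ when $|y|$ is large, and the noise increases $y^2$ when $|y|$ is small. The function
\[
\psi(y)=\sqrt{y^2+\eta}
\]
registers both effects, and so grows geometrically everywhere.

\begin{lemma}\label{lem:scalar}
Let $y\in\R$ and $\mu\ge\gamma$. Suppose that a random variable $\zeta$ satisfies
\[
|\E\zeta-\eta\mu y|\le r,\qquad \E\zeta^2\ge\gamma\eta^2-\eta r,\qquad \E|\zeta|^3\le\eta r .
\]
Then $\E\psi(y+\zeta)\ge(1+\gamma\eta/2)\,\psi(y)-2r$.
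\end{lemma}

Since $\psi\ge\sqrt\eta$, the gain per step is at least $\gamma\eta^{3/2}/2$. This beats the errors of order $\eta^2$ that a stochastic gradient step incurs, and that comparison drives the whole argument. Complete proofs of all statements are in the appendix.

\section{The Landscape of the Training Loss}

We work directly with the loss that the algorithm sees,
\[
f(A)=\E\,\hat g(A)-\E\,\hat g(A^*),
\]
where the data are fixed and the expectation is over the batch.

\subsection{Sample Size and Batch Size}

\begin{lemma}\label{lem:loss}
Let $n\ge Cd^2\eps^{-2}\log(2d/\delta)$ and $m\ge Cd/\eps$. With probability at least $1-\delta/2$ over the data, the entries of $X_n$ are $O(1)$ and $f(A)=\sum_{i,j}F_{ij}(z_{ij})$ on $\Mcal$. Here $F_{ij}=F_{ji}\in C^2[-1,1]$, $F_{ij}(z^*_{ij})=0$, $F_{ij}''=O(1)$, and
\[
F_{ij}'(\rho)=w_{ij}(\rho)\,(\rho-z_{ij}^*)+b_{ij}(\rho)
\quad\text{with}\quad \kappa\le w_{ij}\le1,\quad |b_{ij}|\le\eps/d .
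\]
\end{lemma}

From now on we fix such data. Let $G=(F'_{ij}(z_{ij}))_{i,j}$. Since $\sum_{i,j}|z_{ij}-z^*_{ij}|\le d\Delta$, the formula for $F_{ij}'$ and its integral give
\begin{equation}\label{eq:sandwich}
\langle G,Z-Z^*\rangle\ge\kappa\Delta^2-\eps\Delta,
\qquad
\tfrac\kappa2\Delta^2-\eps\Delta\le f(A)\le\tfrac12\Delta^2+\eps\Delta .
\end{equation}

\subsection{Points Far from the Target}

Define the symmetric matrix
\[
S=S(A)=2\bigl(G-\Diag(GZ)\bigr).
\]
By Lemma~\ref{lem:loss}, its norm and its Lipschitz constant on $\Mcal$ are $\lesssim1$. Suppose that $A$ and $A+D$ lie in $\Mcal$. Their Gram matrices differ by $AD^\top+DA^\top+DD^\top$. This matrix has zero diagonal, so it has the same inner product with $G$ as with $S/2$. Taylor's formula for the $F_{ij}$ thus gives
\begin{equation}\label{eq:taylor}
f(A+D)=f(A)+\langle SA,D\rangle+\Os(\|D\|^2).
\end{equation}
Since $\Diag(SZ)=0$, the matrix $SA$ is tangent to $\Mcal$. It is therefore the gradient of $f$ along $\Mcal$.

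Call $A\in\Mcal$ \emph{far} if $\Delta\ge2\eps/\kappa$. A far point with a small gradient has an unstable direction $uv^\top$.

\begin{lemma}\label{lem:far}
If $A$ is far and $\|SA\|\le\gamma$, then there are unit vectors $u,v$ and a number $\mu\ge\gamma$ with $Su=-\mu u$ and $\|Av\|\le\|SA\|/\gamma$.
\end{lemma}

\section{Finite Time Analysis}

Let $A^+$ be the result of one step from a fixed $A\in\Mcal$, and let $D=A^+-A$. We proceed as follows.
\begin{enumerate}
\item We compute moments of $D$. They show that $f$ decreases unless its gradient is small (Lemma~\ref{lem:step}).
\item We build a bounded function $h$ that increases at far points with small gradient (Lemma~\ref{lem:escape}).
\item We subtract a multiple of $h$ from $f$ and apply Markov's inequality (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection{One Step of the Algorithm}

\begin{lemma}\label{lem:step}
For all $A\in\Mcal$ and all unit vectors $u,v$,
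\[
\E D=-\eta SA+\Os(\eta^2),\qquad
(\E\|D\|^p)^{1/p}\lesssim\eta,\qquad
\E(u^\top Dv)^2\ge\frac{\eta^2}{d^2}\bigl(1-\|Av\|^2\bigr)-\Os(\eta^3).
\]
\end{lemma}

Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:descent}
\E f(A^+)\le f(A)-\eta\|SA\|^2+\Os(\eta^2).
\end{equation}

\subsection{One Function for All Saddles}

An \emph{anchor} is a triple $(B,u,v)$ in which $B\in\Mcal$, the vectors $u,v$ have unit length, and $S(B)u=-\mu u$ for some $\mu\ge\gamma$. For a parameter $M\ge1$, define
\[
h(A)=\max\Bigl\{0,\ \sup_{\text{anchors }(B,u,v)}\Bigl[\psi(u^\top Av)-M\bigl(\|A-B\|^2+\|Av\|^2\bigr)\Bigr]\Bigr\}.
\]
Near its anchor, $u^\top Av$ moves like the scalar in the warm-up. The penalty pays for the error in this approximation, so that each bracket obeys the same growth inequality on all of $\Mcal$. The supremum inherits that inequality. Hence we never have to decide which saddle the iterate is near, or when it leaves.

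\begin{lemma}\label{lem:escape}
There is a choice of $M\lesssim1$ for which $0\le h\le2$, the Lipschitz constant of $h$ is $\lesssim1$, and
\begin{align}
\E h(A^+)&\ge(1+\gamma\eta/2)\,h(A)-\Os(\eta\|SA\|^2+\eta^2)&&\text{for all }A\in\Mcal,\label{eq:grow}\\
h(A)&\ge\sqrt\eta-M\|SA\|^2/\gamma^2&&\text{for all far }A.\label{eq:pos}
\end{align}
\end{lemma}

\subsection{The Last Iterate}

For a small $\alpha>0$, inequalities \eqref{eq:descent}--\eqref{eq:pos} show that $f-\alpha h$ has a negative drift of order at least $\eta^{3/2}$ at every far point. This yields the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:odd} and \ref{as:lip}, there is a constant $C$, depending only on $\phi$, with the following property. Let $\eps\in(0,1]$ and $\delta\in(0,1)$, and suppose that
\[
n\ge\frac{Cd^2}{\eps^2}\log\frac{2d}{\delta},\qquad
m\ge\frac{Cd}{\eps},\qquad
0<\eta\le\frac1C\Bigl(\frac{\eps}{d\log(e/\delta)}\Bigr)^{C},\qquad
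T\ge\eta^{-2}.
\]
Then, from any $A_0\in\Mcal$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a matrix with
\[
\|A_TA_T^\top-Z^*\|\le 9\eps/\sigma_1^6 .
\]
\end{theorem}

\citet{lei} reach the same $O(\eps)$ error from a random start, with $n\ge\tilde\Theta(d^5\eps^{-2}\log^2(1/\delta))$ and $m$ of order at least $d^5/\eps$. Their implied constant also depends on $\sigma_1$.

\section{Conclusion}

Global convergence of stochastic gradient descent-ascent for one-layer WGANs follows from a one-step drift inequality for a single potential. The argument includes the escape from saddles and controls the last iterate, using $\tilde O(d^2/\eps^2)$ samples and batches of size $O(d/\eps)$. We have not optimized the degree of the polynomial running time.

\appendix

\section{Omitted Proof for the Warm-up}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We have $\psi'=y/\psi$, $\psi''=\eta/\psi^3$ and $\psi'''=-3\eta y/\psi^5$. Hence $|\psi'|\le1$, $0<\psi''\le1/\eta$ and $|\psi'''|\le3/\eta$. By Taylor's formula,
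\[
\E\psi(y+\zeta)-\psi(y)\ \ge\ \psi'\,\E\zeta+\frac{\psi''}2\,\E\zeta^2-\frac{\E|\zeta|^3}{2\eta}
\ \ge\ \gamma\eta\Bigl(\frac{y^2}{\psi}+\frac{\eta^2}{2\psi^3}\Bigr)-2r .
\]
With $s=\eta/\psi^2$, the expression in parentheses equals $\psi\cdot(1-s+s^2/2)\ge\psi/2$.
\end{proof}

\section{Omitted Proofs for the Landscape}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For standard Gaussians $s,s'$ with correlation $\rho$, let $K(\rho)=\E\phi(s)\phi(s')$ and $Q(\rho)=\E\phi(s)^2\phi(s')^2$. Each has the form $\sum_kc_k^2\rho^k$, where the $c_k$ are the Hermite coefficients of $\chi=\phi$ or $\chi=\phi^2$. In both cases Assumption~\ref{as:lip} gives $\sum_kk(k-1)c_k^2=\E\chi''(s)^2<\infty$. So $K,Q\in C^2[-1,1]$. By Assumption~\ref{as:odd}, $K'(\rho)=\sum_{k\text{ odd}}k\sigma_k^2\rho^{k-1}$, and hence
\[
\sigma_1^2\le K'(\rho)\le\E\phi'(s)^2\le1 .
\]

The entries of $\bx_l\bx_l^\top$ are sub-exponential, because $|\phi(s)|\le|\phi(0)|+|s|$. Bernstein's inequality and a union bound give $|(X_n)_{ij}-K(z^*_{ij})|\le\eps/(2d)$ for all $i,j$, with probability at least $1-\delta/2$.

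The entry $Y(A)_{ij}$ has mean $K(z_{ij})$ and variance $(Q-K^2)(z_{ij})/m$. Therefore $f(A)=\sum_{i,j}F_{ij}(z_{ij})$, where
\[
F_{ij}=\frac12\bigl(K-(X_n)_{ij}\bigr)^2+\frac{Q-K^2}{2m}-\text{const}
\]
and the constant makes $F_{ij}(z^*_{ij})=0$. Thus $F_{ij}''=O(1)$, and
\[
F_{ij}'(\rho)=K'(\rho)\bigl(K(\rho)-K(z^*_{ij})\bigr)
+\Bigl[K'(\rho)\bigl(K(z^*_{ij})-(X_n)_{ij}\bigr)+\frac{(Q-K^2)'(\rho)}{2m}\Bigr].
\]
By the mean value theorem, the first term is $\rho-z^*_{ij}$ times a number in $[\kappa,1]$. The bracket has absolute value at most $\eps/(2d)+O(1/m)\le\eps/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Since $A$ is far, \eqref{eq:sandwich} gives $\langle G,Z-Z^*\rangle\ge\eps\Delta\ge2\eps^2$. The matrix $Z^*$ is positive semidefinite with trace $d$, and $Z-Z^*$ has zero diagonal. Therefore
\[
d\,\lambda_{\min}(S)\le\langle S,Z^*\rangle=\langle SA,A\rangle-2\langle G,Z-Z^*\rangle\le\gamma\sqrt d-4\eps^2\le-\eps^2 .
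\]
So $Su=-\mu u$ for some unit vector $u$ and some $\mu\ge\gamma$. Then $\|u^\top A\|=\|u^\top SA\|/\mu\le\|SA\|/\gamma$. As $A$ is square, $A$ and $A^\top$ have the same least singular value, and this provides $v$.
\end{proof}

\section{Omitted Proofs for the Finite Time Analysis}

\subsection{Moments of One Step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $H=\nabla\hat g(A)+\be$. With $V=Y(A)-X_n$ and $\circ$ the coordinatewise product,
\[
\nabla\hat g(A)=\frac2m\sum_{l}\bigl(\phi'(A\bz_l)\circ V\phi(A\bz_l)\bigr)\bz_l^\top .
\]
Put $W=\frac1m\sum_l(1+\|\bz_l\|)^2$. Each coordinate of $\phi(A\bz)$ is $O(1+\|\bz\|)$, so $\|V\|\lesssim W$ and $\|H\|\lesssim W^2$, uniformly on $\Mcal$. Minkowski's inequality and the Gaussian moments give $\|W\|_{L^{2p}}=O(dp)$. Hence $(\E\|H\|^p)^{1/p}\lesssim1$. Moreover $\|D\|\le2\eta\|H\|$, because $A^+$ is at least as close to $A-\eta H$ as $A$ is. This proves the second claim.

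Let $\Pi$ be the orthogonal projection onto the tangent space of $\Mcal$ at $A$. It removes from row $i$ its component along $a_i$. For a unit vector $a$, normalizing $a+w$ gives $a+(I-aa^\top)w+O(\|w\|^2)$. This is Taylor's formula if $\|w\|\le1/2$, and is trivial otherwise. So
\begin{equation}\label{eq:proj}
D=-\eta\,\Pi H+O(\eta^2\|H\|^2).
\end{equation}
By dominated convergence, $\E\,\Pi\nabla\hat g(A)$ is the gradient of $f$ along $\Mcal$, which is $SA$. Since $\E\be=0$, the first claim follows.

Finally, $\be$ is centered and independent of the batch, and its covariance is $d^{-2}$ times the identity. Thus
\[
\E\langle\Pi H,uv^\top\rangle^2\ge\frac{\|\Pi(uv^\top)\|^2}{d^2}
=\frac1{d^2}\sum_iu_i^2\bigl(1-(a_i^\top v)^2\bigr)\ge\frac{1-\|Av\|^2}{d^2}.
\]
With \eqref{eq:proj} and $\E\|H\|^3\lesssim1$, this gives the third claim.
\end{proof}

\subsection{Growth of the Function $h$}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
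Fix an anchor $(B,u,v)$ and any $A\in\Mcal$. Put $y=u^\top Av$ and $q=\|A-B\|^2+\|Av\|^2\lesssim1$, and let $y^+,q^+$ be their values at $A^+$. Since $S$ is Lipschitz,
\[
-u^\top S(A)Av=\mu y-u^\top\bigl(S(A)-S(B)\bigr)Av=\mu y+\Os(q).
\]
By Lemma~\ref{lem:step} and $\gamma\le d^{-2}$, the increment $\zeta=u^\top Dv$ therefore satisfies the hypotheses of Lemma~\ref{lem:scalar} with $r\lesssim\eta q+\eta^2$. So there is an $L$ with $1\le L\lesssim1$, independent of $A$ and of the anchor, such that
\begin{equation}\label{eq:psi}
\E\psi(y^+)\ge(1+\gamma\eta/2)\,\psi(y)-L(\eta q+\eta^2).
\end{equation}
Next expand the squares in $q^+$. Using Lemma~\ref{lem:step} and $4\sqrt q\,\|SA\|\le\gamma q/4+16\|SA\|^2/\gamma$, we get
\begin{equation}\label{eq:q}
\E q^+\le q+4\sqrt q\,\|\E D\|+2\,\E\|D\|^2\le(1+\gamma\eta/4)\,q+\Os(\eta\|SA\|^2+\eta^2).
\end{equation}
Take $M=4L/\gamma$ and subtract $M$ times \eqref{eq:q} from \eqref{eq:psi}:
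\[
\E h(A^+)\ge\E\bigl[\psi(y^+)-Mq^+\bigr]\ge(1+\gamma\eta/2)\bigl(\psi(y)-Mq\bigr)-\Os(\eta\|SA\|^2+\eta^2).
\]
Taking the supremum over anchors, and noting that $\E h(A^+)\ge0$, gives \eqref{eq:grow}.

Now let $A$ be far. If $\|SA\|>\gamma$, the right side of \eqref{eq:pos} is negative. Otherwise Lemma~\ref{lem:far} gives an anchor $(A,u,v)$ with $q\le\|SA\|^2/\gamma^2$, and \eqref{eq:pos} follows from $\psi\ge\sqrt\eta$.

Lastly, for every anchor, $\psi(y)-Mq\le1+\|Av\|-\|Av\|^2\le2$, and this function of $A$ has Lipschitz constant $\lesssim1$ on $\Mcal$. Both bounds pass to $h$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix data as in Lemma~\ref{lem:loss}. Choose $\alpha\in(0,\eps^2/2]$ with $1/\alpha\lesssim1$, so small that $\alpha$ times the factor hidden in \eqref{eq:grow} is at most $1/2$. The potential is
\[
U=f-\alpha h+3\eps^2/\kappa .
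\]
Both $U$ and its Lipschitz constant are $\lesssim1$. By \eqref{eq:sandwich} and $\eps\Delta\le\kappa\Delta^2/4+\eps^2/\kappa$,
\begin{equation}\label{eq:U}
U\ge\kappa\Delta^2/4+\eps^2\ \text{ on }\Mcal,\qquad
U\le\beta:=7\eps^2/\kappa^2\ \text{ at points that are not far.}
\end{equation}
Inequalities \eqref{eq:descent} and \eqref{eq:grow} give
\begin{equation}\label{eq:drift}
\E U(A^+)-U(A)\le-\frac\eta2\bigl(\|SA\|^2+\alpha\gamma h(A)\bigr)+\Os(\eta^2).
\end{equation}
If $A$ is far, then $\sqrt\eta\lesssim\|SA\|^2+\alpha\gamma h(A)$ by \eqref{eq:pos}.

Let $x=U(A^+)/U(A)-1$. By Lemma~\ref{lem:step} and \eqref{eq:U}, $\|x\|_{L^p}\lesssim\eta$. Our bound on $\eta$ therefore ensures $\|x\|_{L^p}\le1/p$. Taylor's formula gives $(1+x)^p\le1+px+p^2x^2(1+|x|)^{p-2}$. By H\"older's inequality, the last term has mean at most $ep^2\|x\|_{L^p}^2\lesssim\eta^2$. So by \eqref{eq:drift} there is a $P$ with $1\le P\lesssim1$ such that
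\[
\E U(A^+)^p\le\Bigl(1-\frac{\eta^{3/2}}{P}\,\mathbf 1\{A\text{ is far}\}+P\eta^2\Bigr)U(A)^p .
\]
Put $\tau=\eta^{7/4}$. For $\eta\le(2P)^{-4}$, the factor on the right is at most $1-\tau$ if $A$ is far, and at most $1+\tau$ otherwise. By \eqref{eq:U}, every $A\in\Mcal$ then satisfies
\[
\E U(A^+)^p\le(1-\tau)\,U(A)^p+2\tau\beta^p .
\]
Iterating this inequality gives
\[
\E U(A_T)^p\le e^{-\tau T}\max_{\Mcal}U^p+2\beta^p\le3\beta^p,
\]
since our bound on $\eta$ ensures $\tau T\ge\eta^{-1/4}\ge p\log(\max_\Mcal U/\beta)$. By Markov's inequality, $U(A_T)\le e\beta$ except with probability $3e^{-p}\le\delta/2$. In that case \eqref{eq:U} gives $\Delta^2\le28e\,\eps^2/\kappa^3$, so $\Delta\le9\eps/\sigma_1^6$. Adding the failure probability $\delta/2$ of Lemma~\ref{lem:loss} completes the proof.
\end{proof}

\section{Rows of General Length}\label{app:norms}

Let the rows of $A^*$ have norms $r_i\in[1/R,R]$, and let $\Mcal$ now be the set of matrices with these row norms.

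\begin{corollary}\label{cor:norms}
Let Assumption~\ref{as:lip} hold. Suppose that $\E\phi'(s)\phi'(s')\ge\sigma^2>0$ for all $i,j$ and all centered Gaussian pairs $(s,s')$ with standard deviations $r_i,r_j$. Then Theorem~\ref{thm:main} holds with $\sigma$ in place of $\sigma_1$, and with $C$ depending on $\phi$, $\sigma$ and $R$.
\end{corollary}

\begin{proof}
Apart from constants, the normalization entered in three places.

In Lemma~\ref{lem:loss}, define $K_{ij}(\rho)$ and $Q_{ij}(\rho)$ using a pair $(s,s')$ as above with covariance $\rho\in[-r_ir_j,r_ir_j]$. The Hermite formula and the Cauchy--Schwarz inequality show that they are $C^2$, with bounds depending only on $\phi$ and $R$. The same formula gives $K_{ij}'(\rho)=\E\phi'(s)\phi'(s')\in[\sigma^2,1]$. So the lemma holds with $\kappa=\sigma^4$.

Next set $S=2\bigl(G-\Diag(Z^*)^{-1}\Diag(GZ)\bigr)$ and $\gamma=\eps^2/(dR)^2$. Again $S-2G$ is diagonal and $\Diag(SZ)=0$. The proof of Lemma~\ref{lem:far} applies with $\|A\|^2=\operatorname{tr}Z^*\le dR^2$.

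In Lemma~\ref{lem:step}, the term $1-\|Av\|^2$ becomes $1-R^2\|Av\|^2$. This changes only the factor $L$ in \eqref{eq:psi}.
\end{proof}

\begin{remark}
The hypothesis holds for all row norms if $\phi'>0$, as for tanh and the sigmoid. Indeed $|s|,|s'|\le R$ with probability at least $1/3$, so one may take $\sigma^2=\frac13\min_{[-R,R]}(\phi')^2$.

It also covers the case considered by \citet[Appendix~B.4]{lei}, where the Hermite coefficients share a sign. For standard Gaussian $s$, the function $t\mapsto\E\phi(s+t)=\sum_k\sigma_kt^k/\sqrt{k!}$ is Lipschitz under Assumption~\ref{as:lip}. So in that case $\phi$ is affine, and one may take $\sigma=|\sigma_1|$.
\end{remark}

\begin{remark}
For unequal norms, Assumptions \ref{as:odd} and \ref{as:lip} alone do not let a quadratic discriminator identify $Z^*$. Take $\phi(s)=\frac12(\sin s-s/6)$, $r_1=1$ and $r_2=2$. Then
\[
4K_{12}(\rho)=\bigl(e^{-1/2}-\tfrac16\bigr)\bigl(e^{-2}-\tfrac16\bigr)\rho+e^{-5/2}(\sinh\rho-\rho).
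\]
This function vanishes at $0$, is negative for small $\rho>0$, and is positive at $\rho=2$. Hence two different targets have the same second moments.
\end{remark}

\end{document}
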